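# Learning a Fast Mixing Exogenous Block MDP with Arbitrary Stochastic Dynamics from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Exogenous Block MDP (Ex-BMDP), each observation combines a small controllable latent state with time-correlated noise of arbitrary complexity. Levine, Stone and Zhang (2025) showed how to learn such an environment from one trajectory, with no resets, when the noise mixes quickly. Their method needs exactly deterministic latent transitions, which they identify as a major limitation.

We remove that assumption. Our algorithm, **TEMPER**, handles **every** communicating stochastic latent MDP, with no separation or ergodicity condition. It explores along one reward-free trajectory. For any reward on the controllable state, it then computes an encoder and a near-optimal policy from the stored data alone. The trajectory length is linear in the log-size of the encoder class and independent of the sizes of the observation and noise spaces. In the other parameters it is polynomial of degree $O(\log(t_{\rm mix}\log|\mathcal A|))$. It is therefore polynomial when the mixing time and the number of actions are bounded, and quasi-polynomial in general. We also prove that, under stochastic dynamics, the encoder must be allowed to depend on the reward.

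## 1 Introduction

We study unsupervised learning in a control environment that cannot be reset. An agent acts for a while without a task. It is then given tasks, and should solve them using what it has already collected.

The Ex-BMDP (Efroni et al., 2022b) models environments in which most of what the agent sees is beyond its control. A controllable state $s_t$, from a small set $\mathcal S$, responds to actions. An exogenous state $e_t$ follows its own Markov chain. The agent observes $x_t\sim\mathcal Q(s_t,e_t)$, and an unknown encoder $\phi^*$ in a known class $\Phi$ recovers $s_t$ from $x_t$.

STEEL (Levine et al., 2025) learns an Ex-BMDP from a single trajectory by repeating fixed action sequences. Under deterministic dynamics, such sequences reach every latent state. They also ignore the observations, so the latent state stays independent of the noise.

Under stochastic dynamics, some states may be exponentially unlikely under every fixed action sequence. The agent must then react to observations through a learned encoder. That encoder's errors depend on the noise, so the states it reaches become correlated with the noise. The next encoder is trained on biased data, and the bias can grow with each stage of exploration.

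We show how to prevent this growth. Let $N\ge|\mathcal S|$, let $D$ bound the latent diameter, and let $\hat t_{\rm mix}$ bound the mixing time of the noise. With probability $1-\delta$, a single reward-free trajectory of length

$$
\Big(\frac{N|\mathcal A|D\,\hat t_{\rm mix}}{\epsilon}\Big)^{O(\log(2\hat t_{\rm mix}\log_2|\mathcal A|))}\cdot\log\frac{2|\Phi|}{\delta}\tag{1}
$$

suffices to solve every downstream task to accuracy $\epsilon$. The exponent does not depend on $N$, $D$ or $\epsilon$.

The method rests on an upper bound that holds separately for each realization of the noise. No policy can reach a given latent state with higher probability than the optimal latent policy does. Hence a policy that nearly attains this probability on average must nearly attain it for most realizations. Its successful runs are then almost independent of the noise, even if its actions are not.

We learn such policies, called *probes*, over windows just long enough for the noise to mix. Running a probe before storing a sample removes the bias left by earlier navigation. We call the algorithm **T**rajectory **E**xploration via **M**aximal **P**robes for **E**x-BMDP **R**epresentations.

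Our contributions are (1) the TEMPER algorithm, (2) a proof of the bound above for arbitrary communicating latent dynamics, and (3) an example showing that no small encoder chosen before the task can achieve the same guarantee.

## 2 Related Works

### 2.1 Learning Ex-BMDPs

STEEL is the closest earlier work. We take from it the single-trajectory setting and the idea of waiting out the mixing time before storing a sample.

PPE (Efroni et al., 2022b) needs episodes and nearly deterministic dynamics. ExoRL (Efroni et al., 2022a) allows stochastic dynamics, but needs episodes and observations that are already split into factors. AC-State (Lamb et al., 2023) and ACDF (Levine et al., 2024) use one trajectory, but assume deterministic dynamics and have only asymptotic guarantees.

Xie et al. (2023) showed that Ex-BMDPs have small coverability. Mhammedi et al. (2024) used this to learn general episodic Ex-BMDPs with polynomially many samples, given a simulator that can return to any earlier observation. We know of no published sample bound for general stochastic Ex-BMDPs on one trajectory.

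| | Access | Stochastic latent dynamics | General encoder class | Finite-sample bound |
|---|---|---|---|---|
| **TEMPER** | one trajectory | yes | yes | Equation 1 |
| STEEL | one trajectory | no | yes | polynomial |
| AC-State, ACDF | one trajectory | no | yes | none |
| PPE | episodes | rare deviations only | yes | polynomial |
| ExoRL | episodes | yes | no | polynomial |
| Mhammedi et al. (2024) | simulator | yes | yes | polynomial |

### 2.2 Techniques from Block MDPs and Offline Learning

Several of our tools have earlier sources.

- Policies indexed by a decoded future state appear in MusIK (Mhammedi et al., 2023).
- The objective of a probe is a Shtarkov sum (Shtarkov, 1987), and it resembles empowerment objectives (Gregor et al., 2016).
- We train probes with a Lagrangian of weight and value functions, as in Jiang and Huang (2020), solved by no-regret play (Freund and Schapire, 1999).
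- Our exploration rewards come from a contrastive regression similar to that of HOMER (Misra et al., 2020).
- Our planner adapts the regularized primal-dual method of Zhan et al. (2022).
- The growth of a set of known states follows Kearns and Singh (2002).

We prove the versions of these tools that we need. The only results quoted without proof are the three standard facts in Appendix C.

## 3 Notation and Assumptions

- **Model.** We have $\mathcal S\subseteq[N]=\{1,\dots,N\}$ for a known $N\ge2$, and $A=|\mathcal A|\ge2$. The dynamics are $s_{t+1}\sim T(\cdot\mid s_t,a_t)$, $e_{t+1}\sim\mathcal T_e(e_t)$ and $x_t\sim\mathcal Q(s_t,e_t)$, with independent randomness, and $\phi^*(x_t)=s_t$. The initial state is arbitrary. The observation need not determine $e_t$.

- **Mixing.** The exogenous chain has a stationary distribution $\pi_{\mathcal E}$. From any start, it is within total variation distance $1/4$ of $\pi_{\mathcal E}$ after $\hat t_{\rm mix}\ge1$ steps, where $\hat t_{\rm mix}$ is known. We write $\bar{\mathcal Q}_s$ for the law of $x\sim\mathcal Q(s,e)$ with $e\sim\pi_{\mathcal E}$.

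- **Diameter.** For all $s,s'$, some latent policy reaches $s'$ from $s$ in expected time at most $D$, where $D\ge1$ is a known integer. Nothing else is assumed about $T$.

- **Encoders.** A known finite class $\Phi$ of maps $\mathcal X\to[N]$ contains $\phi^*$. The one-versus-rest class $\mathcal F$ of STEEL gives such a class with $\log|\Phi|\le N\log|\mathcal F|$.

- **Tasks.** A task is a reward function $r:\mathcal S\times\mathcal A\to[0,1]$. Its optimal long-run average reward in the latent MDP is $g^*(r)$.

- **Noise realizations.** For the analysis, draw $X_t(s)\sim\mathcal Q(s,e_t)$ for every $t$ and every $s$, and set $x_t=X_t(s_t)$. We call $\omega=(X_t(s))_{t,s}$ the *noise*. It is *stationary* if $e_0\sim\pi_{\mathcal E}$. Given $\omega$, latent transitions still follow $T$. The *past* at time $t$ includes all states, all noise and all of the agent's random choices up to time $t$.

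- **Reach probabilities.** Let $R_0=I$, and for $h\ge1$ let
$$R_h(s,a,s')=\sum_uT(u\mid s,a)R_{h-1}(u,s'),\qquad R_h(s,s')=\max_aR_h(s,a,s').$$
Given $\omega$, the process $R_{h-t}(s_t,s')$ is a supermartingale under every strategy. Hence
$$\Pr(s_h=s'\mid s_0=s,\ \omega)\le R_h(s,s')\quad\text{for every strategy and every }\omega.\tag{2}$$
Splitting a run at time $h$ also gives $R_{h+h'}\le R_hR_{h'}$ entrywise.

## 4 Algorithm

Appendix A specifies TEMPER, and Appendix B proves the following theorem.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. Under the assumptions of Section 3, TEMPER follows one trajectory whose length is at most the bound in Equation 1, and it observes no rewards. With probability at least $1-\delta$, the following holds for all tasks $r$ simultaneously.*

*Given the values $r(\phi^*(x),a)$ on the stored transitions, and with no further interaction, TEMPER returns an encoder $\phi\in\Phi$ and a table $\pi:[N]\to\mathcal P(\mathcal A)$. From every initial state, the policy $a_t\sim\pi(\phi(x_t))$ satisfies*
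$$\liminf_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathbb E\,r(s_t,a_t)\ \ge\ g^*(r)-\epsilon .$$

The algorithm has two phases and two subroutines, Call and Plan.

**Probes.** A probe of length $\ell$ draws a label $z\in[N]$ uniformly. It steers toward $z$ for $\ell$ steps using an encoder $\phi$, and it *accepts* if $\phi(x_\ell)=z$.

Once the noise is fixed, each latent state $s'$ has exactly one label at time $\ell$. By Equation 2, the probe therefore accepts in state $s'$ with probability at most $R_\ell(s,s')/N$. We call the total shortfall, multiplied by $N$, the probe's *defect*. A probe with zero defect moves the latent state by a kernel that does not depend on the noise. If $\ell$ is also long enough for mixing, an accepted observation carries fresh stationary noise.

**Training probes (Call).** Joining two short probes gives a longer move, a *link*, whose kernel is still nearly independent of the noise. Repeated joining would make acceptance exponentially rare. We therefore use links only as data for training a single probe of the longer length. Each doubling of the length multiplies the error by a polynomial factor.

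We need lengths of order $\hat t_{\rm mix}\log M$, where $M=NAD\hat t_{\rm mix}/\epsilon$. Uniformly random actions handle lengths up to $\log_AM$ at polynomial cost. This leaves $O(\log(2\hat t_{\rm mix}\log_2A))$ doublings, which is the exponent in Equation 1. Training is online and tolerates arbitrary starting states, so it needs no resets.

**TEMPER Phase 1: Covering the latent states.** The phase has $N$ epochs. In each round, the agent may first navigate with a policy from a small library. It then runs a probe, and it stores a sample only if the probe accepts. Between epochs, a regression estimates where a probe can lead from each observation. These estimates are the rewards used to build the next library.

Each epoch covers a new latent state until all are covered. The accuracy of the stored data depends only on the probes, so navigation errors do not accumulate across epochs.

**TEMPER Phase 2: Solving a task.** The stored data now resemble samples from every latent state under stationary noise. Plan solves a strongly concave flow problem on these data. The optimum of that problem is a function of the latent state, so every near-optimal solution nearly ignores the noise.

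## 5 Limitations and Conclusion

Theorem 1 shows that neither determinism nor resets are needed to learn a fast mixing Ex-BMDP. It has three limitations.

First, the bound is quasi-polynomial in $\hat t_{\rm mix}$, whereas STEEL's bound for deterministic dynamics is linear in it, up to logarithmic factors. We have neither proved nor ruled out a fully polynomial bound. For growing action sets, our exponent also contains a $\log\log A$ term.

Second, the result is statistical. The algorithm enumerates large finite classes, its absolute constants are large, and we report no experiments.

Third, TEMPER does not recover $\phi^*$ up to relabeling, as STEEL does. Appendix D shows that no algorithm can do so for general stochastic dynamics.

## References

- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
- Y. Efroni, D. J. Foster, D. Misra, A. Krishnamurthy and J. Langford. Sample-efficient reinforcement learning in the presence of exogenous information. COLT, 2022a.
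- Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal and J. Langford. Provably filtering exogenous distractors using multistep inverse dynamics. ICLR, 2022b.
- Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.
- K. Gregor, D. Rezende and D. Wierstra. Variational intrinsic control. arXiv:1611.07507, 2016.
- N. Jiang and J. Huang. Minimax value interval for off-policy evaluation and policy optimization. NeurIPS, 2020.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- A. Lamb et al. Guaranteed discovery of control-endogenous latent states with multi-step inverse models. TMLR, 2023.
- D. Levin and Y. Peres. *Markov Chains and Mixing Times.* AMS, 2017.
- A. Levine, P. Stone and A. Zhang. Multistep inverse is not all you need. RLC, 2024.
- A. Levine, P. Stone and A. Zhang. Learning a fast mixing exogenous block MDP using a single trajectory. ICLR, 2025. arXiv:2410.03016.
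- Z. Mhammedi, D. J. Foster and A. Rakhlin. Representation learning with multi-step inverse kinematics. ICML, 2023.
- Z. Mhammedi, D. J. Foster and A. Rakhlin. The power of resets in online reinforcement learning. NeurIPS, 2024.
- D. Misra, M. Henaff, A. Krishnamurthy and J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML, 2020.
- Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.
- T. Xie, D. J. Foster, Y. Bai, N. Jiang and S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- W. Zhan, B. Huang, A. Huang, N. Jiang and J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. COLT, 2022.

## Appendix A: Full Algorithm

### A.1 Parameters

Let $M=NAD\hat t_{\rm mix}/\epsilon\ge4$ and $\xi=M^{-C}$, where $C$ is an absolute constant fixed below. Set

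$$L=\hat t_{\rm mix}\lceil\log_2(1/\xi)\rceil,\qquad H=\lceil4D/\epsilon\rceil,\qquad\gamma=1-1/H,\qquad H_0=\lceil H\ln(32N^2H)\rceil,$$

$$p=\frac1{2048N^9H_0(L+1)},\qquad\beta=\frac p{16N^2},\qquad\alpha=\frac{p\beta}{2H},$$

$$\kappa=14N^4A^2\xi,\qquad\zeta=A\sqrt{48N^3H\kappa/p}.$$

Choose $C$ so that

$$\kappa\le1,\qquad5\xi\le Np,\qquad\frac{4H^3}{p\alpha}\sqrt{A(\kappa+\zeta)}\le\frac\beta2.\tag{3}$$

This is possible. The quantities $L,H,H_0,1/p,1/\beta,1/\alpha$ are all at most $(CM)^c$ for an absolute constant $c$. So Equation 3 holds once $M^{-C}\le(CM)^{-c'}$ for another absolute constant $c'$. For large $C$, that inequality holds for all $M\ge4$.

For the probes, set
$$b=\lceil\log_AM\rceil,\quad K=\lceil\log_2(1+2L/b)\rceil,\quad G=(2L)^2N^6A^{3b+1},\quad m=\lceil2(13G)^K/\xi\rceil .$$

### A.2 Actors, critics, links and trials

Let $\mathbb G=\{0,1/m,\dots,1\}$.

- An **actor** $\theta\in\Theta$ consists of an encoder $\phi\in\Phi$, tables $\pi_j:[N]^2\to\mathcal A$ for $1\le j\le2L$, and tables $w_{h,u}:[N]^3\to\mathbb G$ for $1\le u<h\le2L$. We put $w_{h,0}\equiv1$.
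- A **critic** $\theta'\in\Theta'$ consists of an encoder in $\Phi$ and tables $v_j:[N]^2\to\mathbb G$ for $1\le j<2L$. We put $v_0\equiv1$.

Tables are applied to observations through their owner's encoder. For example, $\pi_j(x,y)$ means $\pi_j(\phi(x),\phi(y))$.

Let $\iota=\ln(3K|\Theta||\Theta'|/\delta)$. The total number of rounds, $n$, is the least multiple of $N$ with
$$n\ge4K^2(13G)^{2K}\iota/\xi^2 .$$

For each *level* $k\in[K]$, the algorithm keeps distributions $P_k$ on $\Theta$ and $P'_k$ on $\Theta'$, initially uniform. Level $0$ uses an arbitrary fixed $P_0$. Level $k$ handles lengths up to $\min\{b(2^k-1),2L\}$, so level $0$ handles only length $0$ and level $K$ handles every length up to $2L$.

A **level-$k$ probe** of length $\ell$ draws a fresh $\theta\sim P_k$ and a uniform $z\in[N]$. It plays $a_t=\pi_{\ell-t}(\phi(x_t),z)$ for $t=0,\dots,\ell-1$, and accepts if $\phi(x_\ell)=z$. Its *weight* is $N$ if it accepts and $0$ otherwise. A uniformly random action has weight $A$.

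A **level-$k$ link** of length $j$, with $c=\min(j,b)$, consists of:

1. a level-$(k-1)$ probe of length $\lfloor(j-c)/2\rfloor$;
2. $c$ uniformly random actions;
3. a level-$(k-1)$ probe of length $\lceil(j-c)/2\rceil$.

There are $\ell^2$ **level-$k$ trials** of length $\ell$. For each $t\in\{0,\dots,\ell-1\}$, with $h=\ell-t$, they are as follows.

- For $0\le u<h$, run a link of length $t$, a link of length $u$, a uniform action $a$, and a link of length $h-u-1$. Let $x,x',x'',y$ be the observations after these four parts. The score is
$$+\,\Omega\; w_{h,u}(x,x',y)\,\mathbb 1[a=\pi_{h-u}(x',y)]\;v_{h-u-1}(x'',y).$$
- For $1\le u<h$, run links of lengths $t$, $u$ and $h-u$, ending at $x,x',y$. The score is
$$-\,\Omega\;w_{h,u}(x,x',y)\;v_{h-u}(x',y).$$

Here $\Omega$ is the product of all weights in the trial. A trial continues after a rejection. It contains six probes and at most $3b+1$ uniform actions. One run determines the *payoff* $Y(\theta,\theta')=\ell^2\cdot\text{score}\in[-G,G]$ for every actor and critic.

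### A.3 Procedures

**Algorithm 1: TEMPER.** Start with empty datasets $\mathcal D_1,\mathcal D_2$ and a library of $N$ arbitrary policies.

*Phase 1.* Run $N$ epochs of $n/N$ rounds each. A round has three steps.

1. With probability $1/2$, skip this step. Otherwise run Call($L$), and then follow a uniformly chosen library policy for a number of steps uniform in $\{0,\dots,H_0-1\}$.
2. Run Call($\ell$) with $\ell$ uniform in $\{L,\dots,2L\}$. Let $x$ be the resulting observation.
3. Do one of the following, each with probability $1/2$.
   - Take a uniform action $a$ and observe $x'$. If step 2 accepted, add $(x,a,x')$ to $\mathcal D_1$.
   - Run Call($L$) and observe $y$. If both this call and step 2 accepted, add $(x,y)$ to $\mathcal D_2$.

After each epoch, let $\hat\nu_1$ put mass $2A/n$ on each element of $\mathcal D_1$, and let $\hat\nu_2$ put mass $4N/n$ on each element of $\mathcal D_2$. Let $\hat\mu$ be $1/A$ times the $x$-marginal of $\hat\nu_1$, and let $\hat\lambda$ be the $y$-marginal of $\hat\nu_2$. We write $\nu[f]$ for $\int f\,d\nu$. Find
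$$\hat f\in\arg\min_f\ (\hat\mu\otimes\hat\lambda)[f^2]-2p\,\hat\nu_2[f]\tag{4}$$
over functions $f(x,y)=F(\phi(x),\phi(y))$ with $\phi\in\Phi$ and $F:[N]^2\to[0,1]$. Write $\hat f=\hat F(\hat\phi(\cdot),\hat\phi(\cdot))$. The new library consists of Plan($\hat r_z$) for $z\in[N]$, where $\hat r_z(x,a)=\hat F(\hat\phi(x),z)$.

*Phase 2.* Given a task $r$, return Plan($\hat r$) with $\hat r(x,a)=r(\phi^*(x),a)$.

**Algorithm 2: Call($\ell$).** With probability $1/2$, run a level-$K$ probe of length $\ell$ and report whether it accepted. Otherwise report rejection, and train as follows. If $\ell$ becomes $0$ during training, stop with no update.

1. Draw $k\in[K]$ uniformly.
2. *Descend.* For $j=K,K-1,\dots,k+1$: choose a uniform level-$j$ trial of length $\ell$, and choose one of its six probes uniformly. Run the trial until that probe is about to start. Then abandon the trial and set $\ell$ to that probe's length.
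3. Run a uniform level-$k$ trial of length $\ell$, with payoff $Y$. With $\eta=G^{-1}\sqrt{2\iota/(3n)}$, update both distributions simultaneously:
$$P_k(\theta)\propto P_k(\theta)e^{\eta Y(\theta,P'_k)},\qquad P'_k(\theta')\propto P'_k(\theta')e^{-\eta Y(P_k,\theta')}.$$

A distribution used as an argument of $Y$ denotes an average over that distribution.

**Algorithm 3: Plan($\hat r$).** Define
$$\hat\Gamma(w,v)=\hat\nu_1\Big[\frac{(1-\gamma)v(x)}A+w(x,a)\big(\hat r(x,a)+\gamma v(x')-v(x)\big)-\frac\alpha2w(x,a)^2\Big].$$
Here $w$ ranges over $[0,H/\alpha]$-valued functions of $(\phi(x),a)$, and $v$ ranges over $[0,H]$-valued functions of $\phi'(x)$, with $\phi,\phi'\in\Phi$. Find $\hat w\in\arg\max_w\min_v\hat\Gamma(w,v)$. Return its encoder and the policy $\pi(a\mid x)\propto\hat w(x,a)$, taken to be uniform where $\hat w(x,\cdot)=0$.

## Appendix B: Proofs

### B.1 The Call subroutine

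We measure time from the start of the probe or trial under discussion. Fix an actor $\theta$, a length $\ell$, a start state $s_0$ and the noise $\omega$.

The probe accepts in state $s^*$ exactly when $z=\phi(X_\ell(s^*))$ and $s_\ell=s^*$. Therefore
$$\tilde R(s_0,s^*):=\mathbb E\big[\text{weight}\cdot\mathbb 1[s_\ell=s^*]\big]=\Pr\big(s_\ell=s^*\mid z=\phi(X_\ell(s^*))\big)\le R_\ell(s_0,s^*),\tag{5}$$
by Equation 2. The **defect** is
$$\mathrm{def}_\ell(\theta;s_0,\omega)=\sum_{s^*}\big(R_\ell(s_0,s^*)-\tilde R(s_0,s^*)\big)\in[0,N].$$
It is zero when $\ell=0$.

For a call, let $\Delta$ be the expected defect of the level-$K$ probe it would run, given the past and $\ell$.

**Proposition 1.** *Consider any sequence of at most $3n$ calls of lengths at most $2L$, with arbitrary behavior between them. With probability at least $1-\delta/3$, the sum of $\Delta$ over the calls is at most $3n\xi$.*

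We first analyze trials built from perfect probes. Let $U(s,s')=\sum_aT(s'\mid s,a)$, which is the weighted kernel of a uniform action and satisfies $U\ge R_1$. If each probe's weighted kernel $\tilde R$ is replaced by $R$, then a link of length $j$ has weighted kernel
$$J_j=R_{\lfloor(j-c)/2\rfloor}\,U^c\,R_{\lceil(j-c)/2\rceil}\ \ge\ R_j,\qquad J_0=I .$$

Let $\mathcal L(\theta,\theta')$ be the expected payoff of a uniform trial after this replacement, for fixed $\ell,s_0,\omega$. With $h=\ell-t$,
$$\mathcal L(\theta,\theta')=\sum_{t<\ell}\sum_{s,s^*}J_t(s_0,s)\Big(\sum_{u=0}^{h-1}B_u-\sum_{u=1}^{h-1}C_u\Big),$$
where
$$B_u=\sum_{s',s''}J_u(s,s')\,w_{h,u}(x,x',y)\;T\big(s''\mid s',\pi_{h-u}(x',y)\big)\;J_{h-u-1}(s'',s^*)\,v_{h-u-1}(x'',y),$$
$$C_u=\sum_{s'}J_u(s,s')\,w_{h,u}(x,x',y)\;J_{h-u}(s',s^*)\,v_{h-u}(x',y).$$
In these sums, $x=X_t(s)$, $x'=X_{t+u}(s')$, $x''=X_{t+u+1}(s'')$ and $y=X_\ell(s^*)$.

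**Lemma 1.** *There are an actor $\theta_*$ and a critic $\theta'_*$, whose tables $w$ and $v$ take values in $[0,1]$, such that for all $\theta,\theta',\ell,s_0,\omega$,*
$$\mathcal L(\theta_*,\theta')-\mathcal L(\theta,\theta'_*)\ \ge\ \mathrm{def}_\ell(\theta;s_0,\omega).$$

*Proof.* Both use the encoder $\phi^*$, and we read $0/0$ as $0$. Let
$$Z=\sum_{t<\ell}\sum_{s,s^*}J_t(s_0,s)R_h(s,s^*).$$

*The actor.* Let $\pi_j(s,s^*)$ maximize $R_j(s,\cdot,s^*)$. Let $d_u$ be the law of the state after $u$ steps from $s$ under $\pi_h(\cdot,s^*),\pi_{h-1}(\cdot,s^*),\dots$. Put
$$w_{h,u}(s,s',s^*)=d_u(s')/J_u(s,s').$$
This lies in $[0,1]$, because $d_u(s')\le R_u(s,s')\le J_u(s,s')$.

We have $J_uw_{h,u}=d_u$, including at $u=0$. For any critic,
$$B_u=\sum_{s''}d_{u+1}(s'')\,J_{h-u-1}(s'',s^*)\,v_{h-u-1}(x'',y).$$
This equals $C_{u+1}$ for $u<h-1$. For $u=h-1$, it equals $d_h(s^*)=R_h(s,s^*)$. The sums telescope, and $\mathcal L(\theta_*,\theta')=Z$.

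*The critic.* Put $v_j=R_j/J_j\in[0,1]$ entrywise for $j\ge1$. The entrywise product $J_jv_j$ equals $R_j$, including at $j=0$. For any actor and any $u\ge1$,
$$B_u-C_u=\sum_{s'}J_u(s,s')\,w_{h,u}(x,x',y)\Big(R_{h-u}\big(s',\pi_{h-u}(x',y),s^*\big)-R_{h-u}(s',s^*)\Big)\le0 .$$
Also $B_0=R_h(s,\pi_h(x,y),s^*)$. Hence
$$Z-\mathcal L(\theta,\theta'_*)\ \ge\ \sum_{s^*}\sum_{t<\ell}\sum_sJ_t(s_0,s)\Big(R_h(s,s^*)-R_h\big(s,\pi_h(x,y),s^*\big)\Big).\tag{6}$$

Now run the probe of $\theta$ with $z=\phi(X_\ell(s^*))$, and telescope $R_{\ell-t}(s_t,s^*)$ along the run:
$$R_\ell(s_0,s^*)-\tilde R(s_0,s^*)=\sum_{t<\ell}\sum_s\Pr(s_t=s)\Big(R_h(s,s^*)-R_h\big(s,\pi_h(x,y),s^*\big)\Big).$$
Each bracket is nonnegative, and $\Pr(s_t=s)\le R_t(s_0,s)\le J_t(s_0,s)$ by Equation 2. Summing over $s^*$ shows that the right side of Equation 6 is at least the defect. ∎

**Lemma 2.** *Fix a level $k\ge1$ and $\ell,s_0,\omega$. Choose a uniform trial and a uniform one of its six probes. Let $\bar d$ be that probe's expected defect, evaluated at the state where it actually starts. For all $\theta,\theta'$, the actual expected payoff is within $6G\bar d$ of $\mathcal L(\theta,\theta')$.*

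*Proof.* Fix the trial, and call each probe or uniform action a *stage*. Given $\omega$, the weighted law of the uniform actions and of the states between stages is the product of the stages' weighted kernels. Here we use that each probe draws its actor afresh.

By Equation 5, the actual weighted law is pointwise at most the ideal one. The score without its sign and its factor $\Omega$ is a $[0,1]$-valued function of these variables. So the two expected scores differ by at most the difference between the total masses of the two laws.

Expand that difference by replacing the six probes one at a time. The term for a given probe uses the actual kernels before it, $R-\tilde R$ at it, and the ideal kernels after it. Each other probe contributes a weight or row sum of at most $N$, and each uniform action contributes $A$. The term is thus at most $N^6A^{3b+1}$ times that probe's expected defect.

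Sum the six terms, average over trials, and multiply by $\ell^2\le(2L)^2$. ∎

*Proof of Proposition 1.* Pad the sequence to $3n$ calls with calls of length zero. Consider one call, conditioned on the past and its length.

For $0\le k\le K$, let $\Delta_k$ be the expected defect of a level-$k$ probe started where the descent to level $k$ ends, with the length current at that point. Then $\Delta_K=\Delta$ and $\Delta_0=0$. Descending one level further selects exactly the probe described in Lemma 2. So $\Delta_{k-1}$ is the expectation of $\bar d$ at level $k$.

Let $Y_k$ be the payoff if this call trains level $k$, and zero otherwise. Level $k$ is selected with probability $1/(2K)$. Round the tables of $\theta_*$ and $\theta'_*$ to $\mathbb G$. Each rounding changes a payoff by at most $G/m$. With the rounded pair, put
$$W_k=Y_k(\theta_*,P'_k)-Y_k(P_k,\theta'_*)\in[-2G,2G].$$
Lemmas 1 and 2 give
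$$2K\,\mathbb E[W_k\mid\text{past},\ell]\ \ge\ \Delta_k-12G\Delta_{k-1}-2G/m.\tag{7}$$

Apply Lemma 7 to the actor and to the critic, and add the two bounds. The terms $Y_k(P_k,P'_k)$ cancel, so the sum of $W_k$ over all calls is at most $2G\sqrt{6n\iota}$. By Lemma 8, the sum of the conditional means of $W_k$ is then at most $4G\sqrt{6n\iota}$, except with probability $e^{-\iota}\le\delta/(3K)$.

Suppose this holds at all $K$ levels, and let $\bar\Delta_k$ be the average of $\Delta_k$ over the $3n$ calls. Equation 7 gives
$$\bar\Delta_k\le12G\bar\Delta_{k-1}+2G/m+8KG\sqrt{2\iota/(3n)}.$$
Since $\bar\Delta_0=0$,
$$\bar\Delta_K\le(13G)^K\Big(1/m+K\sqrt{\iota/n}\Big)\le\xi .\qquad∎$$

**Lemma 3.** *Condition on the past at a call of length $\ell\ge L$ that starts in state $u$. Let $s$ be its end state, and let $\omega^+$ be the noise from its end time onward. For every $f$ with values in $[0,1]$,*
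$$\Big|\,\mathbb E\big[\mathbb 1[\text{accept}]\,f(s,\omega^+)\big]-\sum_s\frac{R_\ell(u,s)}{2N}\,\mathbb E_{\omega\text{ stationary}}f(s,\omega)\Big|\le\Delta+\xi .$$

*Proof.* Given all the noise, the call accepts in state $s$ with probability $\mathbb E_{\theta\sim P_K}\tilde R(u,s)/(2N)$. Replacing $\tilde R$ by $R_\ell$ changes the expectation by at most $\Delta$. After this replacement, the coefficients do not depend on the noise, and they sum to at most $1/2$. By Lemma 6, the law of $\omega^+$ is within $\xi$ of stationary. ∎

### B.2 Accuracy of the datasets

For round $i$, let $u_i$ be the state at the start of step 2, and let $\ell$ be the length drawn there. Define
$$\mu_i(s)=\frac1{2N}\,\mathbb E\big[R_\ell(u_i,s)\mid\text{past at the start of round }i\big].$$
At the end of an epoch, let $\mu=\frac1n\sum_i\mu_i$, where the sum runs over the rounds so far. The total mass of $\mu$ is at most $1/2$. The **covered set** is
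$$\mathcal C=\{s:\mu(s)\ge p\}.$$
It can only grow from one epoch to the next.

Define two ideal measures.

- Under $\nu_1$, the triple $(s,a,s')$ has mass $\mu(s)T(s'\mid s,a)$, and $(x,x')=(X_0(s),X_1(s'))$ for independent stationary noise.
- Under $\nu_2$, the pair $(s,s')$ has mass $\mu(s)R_L(s,s')$, and $(x,y)\sim\bar{\mathcal Q}_s\otimes\bar{\mathcal Q}_{s'}$.

Let $\Delta^{(i)}$ be the expected sum of $\Delta$ over the calls of round $i$, given the past at the start of the round.

**Lemma 4.** *With probability at least $1-\delta$, we have $\sum_i\Delta^{(i)}\le4n\xi$, and the following bounds hold after every epoch, for all $\phi,\phi'\in\Phi$.*

- *$|\hat\nu_1[f]-\nu_1[f]|\le\kappa$ for every $[-1,1]$-valued function $f$ of $(\phi(x),\phi'(x),a,\phi'(x'))$.*
- *$|\hat\nu_2[f]-\nu_2[f]|\le\kappa$ for every $[-1,1]$-valued function $f$ of $(\phi(x),\phi(y))$.*

*Proof.* A round makes at most three calls, so its sum of $\Delta$ lies in $[0,3N]$. Proposition 1 and Lemma 8 give $\sum_i\Delta^{(i)}\le4n\xi$, except with probability $\delta/3+e^{-2n\xi^2/(9N^2)}\le2\delta/3$.

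Fix $\phi,\phi'$ and a *cell*, meaning one value of the relevant tuple of labels. Let $\nu_{1,i}$ and $\nu_{2,i}$ be the ideal measures built from $\mu_i$ in place of $\mu$. Condition on the past at the start of round $i$.

For $\mathcal D_1$, Lemma 3 shows that the round stores a triple in the cell with probability within $\Delta^{(i)}+\xi$ of $\nu_{1,i}(\text{cell})/(2A)$.

For $\mathcal D_2$, argue as in Lemma 3. Given the noise, replace the kernel of the second call by $R_L/(2N)$, and then that of the first call by $R_\ell/(2N)$. In expectation this costs at most $\Delta^{(i)}$. By two applications of Lemma 6, the noise values at the two end times are within $2\xi$ of independent stationary draws. So the round stores a pair in the cell with probability within $\Delta^{(i)}+2\xi$ of $\nu_{2,i}(\text{cell})/(4N)$.

By Lemma 8, each cell count is within $n\xi$ of the sum of these conditional probabilities, except with probability $2e^{-2n\xi^2}$. There are at most $2N^4A|\Phi|^2$ choices of epoch, encoders and cell. By the choice of $n$, the union bound over them costs at most $\delta/3$.

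Each cell count is therefore within $7n\xi$ of its ideal value. Each stored sample has mass at most $2NA/n$, and each tuple has at most $N^3A$ cells. The total error is at most $14N^4A^2\xi=\kappa$. ∎

For the rest of the proof, we work on the event of Lemma 4.

### B.3 The Plan subroutine

For a latent reward $r$, let $V^\pi_r(s)$ be the $\gamma$-discounted value of an observation-based policy $\pi$, started in $s$ with stationary noise. Let
$$V^{\mathcal C}_r(s)=\max\ \mathbb E\sum_{\tau\ge0}\gamma^\tau r(s_\tau,a_\tau)\,\mathbb 1[s_0,\dots,s_\tau\in\mathcal C],$$
where the maximum is over latent strategies started at $s_0=s$.

**Proposition 2.** *Let $r:\mathcal S\times\mathcal A\to[0,1]$. Let $\hat r$ be a $[0,1]$-valued function of $(\hat\phi(x),a)$ for some $\hat\phi\in\Phi$, and suppose that $\nu_1[|\hat r-r|]\le\zeta$. Then $\pi=\mathrm{Plan}(\hat r)$ satisfies*
$$V^\pi_r(s)\ge V^{\mathcal C}_r(s)-\beta\qquad\text{for every }s\in\mathcal C.$$

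*Proof.* Let $\Gamma$ be $\hat\Gamma$ with $\nu_1$ and $r$ in place of $\hat\nu_1$ and $\hat r$. Each term of $\hat\Gamma$ involves at most two encoders, so Lemma 4 applies term by term:
$$\sup_{w,v}|\hat\Gamma-\Gamma|\le\kappa\Big(1+\frac H\alpha+\frac{H^2}\alpha+\frac{H^2}{2\alpha}\Big)+\frac H\alpha\zeta\le\frac{3H^2(\kappa+\zeta)}\alpha=:\varepsilon_0 .$$

**A latent saddle point.** For $v\in[0,H]^{\mathcal S}$, define
$$\mathrm{adv}_v(s,a)=r(s,a)+\gamma\sum_{s'}T(s'\mid s,a)v(s')-v(s)\ \le\ H-v(s).$$
Let $v^*$ minimize the continuously differentiable function
$$\sum_s\mu(s)\Big((1-\gamma)v(s)+\frac1{2\alpha}\sum_a\big(\mathrm{adv}_v(s,a)\big)_+^2\Big)$$
over $[0,H]^{\mathcal S}$. Define
$$w^*=(\mathrm{adv}_{v^*})_+/\alpha,\qquad d(s,a)=\mu(s)w^*(s,a),$$
$$d^{\rm in}(s)=(1-\gamma)\mu(s)+\gamma\sum_{u,a}d(u,a)T(s\mid u,a).$$
Composed with $\phi^*$, both $w^*$ and $v^*$ belong to the classes that Plan searches.

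The partial derivative of the objective at $v^*$ is $c(s)=d^{\rm in}(s)-\sum_ad(s,a)$. Optimality gives $c(s)\ge0$ if $v^*(s)<H$, and $c(s)\le0$ if $v^*(s)>0$. If $v^*(s)=H$, then $d(s,\cdot)=0$, so again $c(s)\ge0$. Therefore
$$c(s)\ge0\quad\text{and}\quad c(s)v^*(s)=0\qquad\text{for all }s.\tag{8}$$

Under $\nu_1$, the noise is stationary and independent of $(s,a,s')$. Hence $\Gamma(w^*,v)$ equals a constant plus $\sum_sc(s)\bar{\mathcal Q}_s[v]$. By Equation 8, $\Gamma(w^*,v)\ge\Gamma(w^*,v^*)$ for all $v$.

Given $(x,a)$, the next latent state has law $T(\cdot\mid\phi^*(x),a)$. Hence $\Gamma(w,v^*)$ equals a constant plus $\nu_1[w\,\mathrm{adv}_{v^*}-\alpha w^2/2]$. The integrand is strongly concave in $w$, and $w^*$ maximizes it pointwise over $w\ge0$. So
$$\Gamma(w,v^*)\le\Gamma(w^*,v^*)-\tfrac\alpha2\,\nu_1[(w-w^*)^2].$$

By the definition of $\hat w$,
$$\Gamma(\hat w,v^*)\ge\min_v\hat\Gamma(\hat w,v)-\varepsilon_0\ge\min_v\hat\Gamma(w^*,v)-\varepsilon_0\ge\Gamma(w^*,v^*)-2\varepsilon_0 .$$
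Since $\nu_1$ has mass at most $A$, the Cauchy–Schwarz inequality gives
$$\nu_1[|\hat w-w^*|]\le\sqrt{4A\varepsilon_0/\alpha}\le\frac{4H}\alpha\sqrt{A(\kappa+\zeta)}.\tag{9}$$

**Comparing $v^*$ with $V^{\mathcal C}_r$.** Summing $c(s)\ge0$ over $s$ gives $\sum_{s,a}d(s,a)\le1$. On $\mathcal C$ we therefore have $w^*\le1/p$, and so $\mathrm{adv}_{v^*}\le\alpha/p$. Telescope this inequality until the first exit from $\mathcal C$, and use $v^*\ge0$. For $s\in\mathcal C$, this gives
$$V^{\mathcal C}_r(s)\le v^*(s)+H\alpha/p=v^*(s)+\beta/2.\tag{10}$$

**Comparing $\pi$ with $v^*$.** Define a latent policy $\pi^\circ$ as follows. If $v^*(s)>0$ and $d^{\rm in}(s)>0$, it plays $a$ with probability $d(s,a)/d^{\rm in}(s)$. These probabilities sum to one by Equation 8. Otherwise it stops.

Let $o(s)$ be the discounted occupancy of $\pi^\circ$, started from the measure $(1-\gamma)\mu$. Induction on the number of steps, using the definition of $d^{\rm in}$, shows that $o\le d^{\rm in}$.

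Fix $s_0\in\mathcal C$. From $s_0$, the policy $\pi^\circ$ visits only states with $d^{\rm in}>0$, so it stops only where $v^*=0$. Every action it plays has $\mathrm{adv}_{v^*}>0$. By telescoping, its expected discounted reward before stopping is at least $v^*(s_0)$.

At a state $s$ where $\pi^\circ$ does not stop, $\pi^\circ(\cdot\mid s)$ is proportional to $w^*(s,\cdot)$. For any $x$ with $\phi^*(x)=s$,
$$\mathrm{TV}\big(\pi(\cdot\mid x),\pi^\circ(\cdot\mid s)\big)\le\frac{\sum_a|\hat w(x,a)-w^*(s,a)|}{\sum_aw^*(s,a)}=\frac{\mu(s)}{d^{\rm in}(s)}\sum_a|\hat w(x,a)-w^*(s,a)| .$$

Couple $\pi$ and $\pi^\circ$ from $s_0$, with the same noise, until their first differing action. Under $\pi^\circ$ the state is independent of the noise, so the observation at state $s$ has law $\bar{\mathcal Q}_s$. Using $o\le d^{\rm in}$ and $\mu(s_0)\ge p$,
$$\sum_\tau\gamma^\tau\Pr(\text{first difference at time }\tau)\le\frac Hp\,\nu_1[|\hat w-w^*|].$$
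A difference at time $\tau$ costs at most $\gamma^\tau H$. By Equations 9 and 3, $V^\pi_r(s_0)\ge v^*(s_0)-\beta/2$. Equation 10 completes the proof. ∎

### B.4 TEMPER Phase 1

Let $\lambda(s')=\sum_s\mu(s)R_L(s,s')\le1/2$. We identify $\mu$ and $\lambda$ with the measures they induce on observations through $\bar{\mathcal Q}$.

**Lemma 5.** *At the end of an epoch, suppose that $\lambda(s^\dagger)\ge p/(8N^2H)$. Let*
$$r(s)=\min\{1,\ c^\dagger R_L(s,s^\dagger)\},\qquad c^\dagger=p/\lambda(s^\dagger)\ge p.$$
*Then $r(s)=c^\dagger R_L(s,s^\dagger)$ for $s\in\mathcal C$, and some $z\in[N]$ satisfies $\nu_1[|\hat r_z-r|]\le\zeta$.*

*Proof.* For $s\in\mathcal C$ we have $\lambda(s^\dagger)\ge pR_L(s,s^\dagger)$, which proves the first claim.

The measure $\nu_2$ has density $\rho(s,s')=R_L(s,s')/\lambda(s')$ with respect to $\mu\otimes\lambda$. So the ideal version of the objective in Equation 4 is $(\mu\otimes\lambda)[(f-p\rho)^2]$, up to a constant. Its pointwise minimizer over $[0,1]$ is $f^*=\min\{1,p\rho\}$, which lies in the regression class. The excess loss of any $f$ in the class is at least $(\mu\otimes\lambda)[(f-f^*)^2]$.

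By Lemma 4, the empirical and ideal objectives differ by at most
$$\kappa(N/2+\kappa)+\kappa/2+2\kappa\le3N\kappa .$$
Hence $(\mu\otimes\lambda)[(\hat f-f^*)^2]\le6N\kappa$. Some observation $y$ of the state $s^\dagger$ must then satisfy
$$\mu\big[(\hat f(\cdot,y)-r)^2\big]\le6N\kappa/\lambda(s^\dagger)\le48N^3H\kappa/p .$$
Take $z=\hat\phi(y)$, apply the Cauchy–Schwarz inequality, and sum over the $A$ actions. ∎

**Proposition 3.** *If $\mathcal C\ne\mathcal S$ at the start of an epoch, then $\mathcal C$ gains a state during that epoch.*

*Proof.* Let $\mathcal C,\mu,\lambda$ have their values at the start of the epoch. We show that every round $i$ of the epoch satisfies
$$\mu_i(\mathcal S\setminus\mathcal C)\ge2N^2p-\Delta^{(i)}-\xi.\tag{11}$$

Let $u$ be the state at the start of the round. Consider a hypothetical latent strategy from $u$. It acts arbitrarily for $L$ steps, and then heads for a fixed state outside $\mathcal C$, which it reaches in expected time at most $D$. Let $\sigma$ be the first time $t\ge L$ with $s_t\notin\mathcal C$. By Markov's inequality, $\Pr(\sigma\le L+2D)\ge1/2$. So one of the following two cases holds.

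**Case 1: $\Pr(\sigma\le2L)\ge1/4$.** This case always holds in the first epoch, where $\mathcal C=\emptyset$. By Equation 2,
$$\sum_{\ell=L}^{2L}\sum_{s\notin\mathcal C}R_\ell(u,s)\ge\frac14 .$$
The round skips step 1 with probability $1/2$. Hence $\mu_i(\mathcal S\setminus\mathcal C)\ge1/(16N(L+1))\ge2N^2p$.

**Case 2: $\Pr(2L<\sigma\le L+2D)\ge1/4$.** There are $s^\circ\in\mathcal C$ and $s^\dagger\notin\mathcal C$ with
$$\Pr\big(s_L=s^\circ,\ s_\sigma=s^\dagger,\ 2L<\sigma\le L+2D\big)\ge\frac1{4N^2}.\tag{12}$$
In particular, $R_L(u,s^\circ)\ge1/(4N^2)$.

On this event, put $\tau=\sigma-2L\le2D$. The states $s_L,\dots,s_{L+\tau}$ all lie in $\mathcal C$, and the state $L$ steps later is $s^\dagger$. Let $r^\dagger(s)=R_L(s,s^\dagger)$. Sum over the possible values of $\tau$, and apply Equation 2 to the last $L$ steps. Since $\gamma^{2D}\ge1/2$, the probability in Equation 12 is at most $2V^{\mathcal C}_{r^\dagger}(s^\circ)$. Therefore
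$$V^{\mathcal C}_{r^\dagger}(s^\circ)\ge\frac1{8N^2}.$$

It follows that some $s\in\mathcal C$ has $r^\dagger(s)\ge1/(8N^2H)$, so $\lambda(s^\dagger)\ge p/(8N^2H)$ and Lemma 5 applies. Its reward $r$ is at most $c^\dagger r^\dagger$, with equality on $\mathcal C$. By Proposition 2, some library policy $\pi$ satisfies
$$V^\pi_{r^\dagger}(s^\circ)\ge\frac{V^\pi_r(s^\circ)}{c^\dagger}\ge\frac1{8N^2}-\frac\beta p=\frac1{16N^2}.$$

Times $\tau\ge H_0$ contribute at most $H\gamma^{H_0}\le1/(32N^2)$ to this value. So if $\pi$ runs from $s^\circ$, with stationary noise, for a uniform time $\tau<H_0$, then
$$\mathbb E\,R_L(s_\tau,s^\dagger)\ge\frac1{32N^2H_0}.$$

Apply Lemma 3 to the call in step 1:
$$\mu_i(s^\dagger)\ge\frac12\cdot\frac{R_L(u,s^\circ)}{2N}\cdot\frac1N\cdot\frac1{32N^2H_0}\cdot\frac1{L+1}\cdot\frac1{2N}-\Delta^{(i)}-\xi .$$
The factors account, in order, for performing step 1, accepting in $s^\circ$, choosing $\pi$, navigating, drawing $\ell=L$, and the normalization of $\mu_i$. Their product is at least $1/(1024N^7H_0(L+1))=2N^2p$. This proves Equation 11.

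Now sum Equation 11 over the $n/N$ rounds of the epoch and divide by $n$. By Lemma 4 and Equation 3, the mass of $\mu$ outside $\mathcal C$ grows by at least $2Np-5\xi\ge Np$. Some state outside $\mathcal C$ therefore reaches mass $p$. ∎

After $N$ epochs, it follows that $\mathcal C=\mathcal S$.

### B.5 TEMPER Phase 2

Fix any task $r$. Let $V^*$ be its optimal discounted latent value, and let $\pi$ be the policy that Plan returns. The event of Lemma 4 does not depend on $r$. Since $\mathcal C=\mathcal S$, Proposition 2 gives $V^\pi_r(s)\ge V^*(s)-\beta$ for every $s$.

Let $V^\pi_r(s,\omega)$ be the value of $\pi$ given the noise. It is at most $V^*(s)$ for every $\omega$. So
$$\Xi(\omega)=\sum_s\big(V^*(s)-V^\pi_r(s,\omega)\big)$$
bounds each of its summands, and its mean under stationary noise is at most $N\beta\le1$.

Run $\pi$ from any initial state. By Lemma 6, the noise $\omega_{t:}$ from time $t$ onward converges in total variation to stationary noise. Whatever the correlation between $s_t$ and the noise,
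$$\sum_{k\ge0}\gamma^k\,\mathbb E\,r(s_{t+k},a_{t+k})=\mathbb E\,V^\pi_r(s_t,\omega_{t:})\ge\min_sV^*(s)-\mathbb E\,\Xi(\omega_{t:})\ge\min_sV^*(s)-1-o(1).$$

Averaged over $t<\tau$, the left side equals $H$ times the average reward up to time $\tau$, plus $O(H^2/\tau)$. So the limit inferior of the average reward is at least $(\min V^*-1)/H$. The same averaging, applied to an arbitrary latent policy, gives $g^*(r)\le\max V^*/H$.

From any state, the agent can reach the maximizer of $V^*$ at a time $\sigma$ with $\mathbb E\sigma\le D$. Since $\mathbb E\gamma^\sigma\ge1-D/H$ and $V^*\le H$, we have $\min V^*\ge\max V^*-D$. The average reward of $\pi$ is therefore at least
$$g^*(r)-(D+1)/H\ \ge\ g^*(r)-\epsilon .$$

### B.6 Bounding the overall failure rate and sample complexity

The only failure event is that of Lemma 4, which has probability at most $\delta$.

A call of length $\ell$ takes at most $\ell$ steps, so a round takes at most $4L+H_0$ steps. Counting tables gives
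$$\iota=O\big(\log(2K|\Phi|/\delta)+L^2N^3\log(mA)\big),\qquad\log m=O(K\log G+\log M).$$

We have $L=O(\hat t_{\rm mix}\log M)$ and $A^b\le AM$, so $G=M^{O(1)}$. We also have $L/b=O(\hat t_{\rm mix}\log A)$, so $K=O(\log(2\hat t_{\rm mix}\log_2A))$. The trajectory length is therefore at most
$$n(4L+H_0)=M^{O(K)}\log(2|\Phi|/\delta),$$
which is Equation 1. This proves Theorem 1. ∎

## Appendix C: Useful Lemmata

**Lemma 6** (Levin and Peres, 2017, Sections 4.4–4.5). *From any start, the exogenous chain is within total variation distance $2^{-k}$ of $\pi_{\mathcal E}$ at every time $t\ge k\hat t_{\rm mix}$.*

Consequently, given the past at any stopping time, the noise from $\ell\ge L$ steps later onward is within $\xi$ of stationary.

**Lemma 7** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled). *Run exponential weights with rate $\eta$ from the uniform distribution on a finite set $\Theta$, for $n'$ rounds, on any sequence of payoffs in $[-G,G]$. Its regret against every fixed element of $\Theta$ is at most $\ln|\Theta|/\eta+\eta n'G^2/2$.*

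For $n'=3n$ and our choice of $\eta$, this is at most $G\sqrt{6n\iota}$.

**Lemma 8** (Azuma–Hoeffding). *Let $Z_1,\dots,Z_{n'}$ be adapted random variables that lie in a fixed interval of length $c$. The sum $\sum_i(Z_i-\mathbb E[Z_i\mid\text{past}])$ exceeds $t>0$ with probability at most $\exp(-2t^2/(n'c^2))$. The same bound holds for its negative.*

## Appendix D: Discussion of the Guarantee

Theorem 1 selects the encoder after the task is given. The following example shows that this is necessary, even if the encoder may lie outside $\Phi$ and take many more than $|\mathcal S|$ values.

**Proposition 4.** *For every $k$, there are $k$ Ex-BMDPs, each with its own task, such that:*

- *each has $|\mathcal S|=4$, $A=2$, diameter at most $2$, mixing time at most $2$, and $g^*=1$;*
- *their true encoders lie in one common class of size $k$.*

*Suppose an algorithm explores without rewards, for any number of steps, and outputs an encoder $\psi$ with at most $N'$ values. Then on one of these Ex-BMDPs, the best policy of the form $a_t\sim\pi(\psi(x_t))$ has expected average reward at most $\frac12+\sqrt{\ln N'/k}$.*

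*Proof.* Let $x_t=(b^j_t,y^j_t)_{j\in[k]}$. The bits $b^j_t$ are independent and uniform, $y_0$ is uniform, and $y^j_{t+1}=b^j_t\oplus a_t$ for $a_t\in\{0,1\}$.

In the $j$-th Ex-BMDP, the controllable state is $(b^j_t,y^j_t)$, and the exogenous state is
$$e_t=\big(b^i_t\oplus b^j_t,\ y^i_t\oplus y^j_t\big)_{i\ne j}.$$
The first components of $e_t$ are fresh uniform bits, independent of $b^j_t$. The second components repeat the first components of $e_{t-1}$. So $e_t$ ignores the actions, and it is exactly stationary after two steps.

The action sets $y^j_{t+1}$ freely, and $b^j_{t+1}$ is uniform, so the diameter is at most $2$. The task has reward $y^j_t$, and the policy $a_t=1\oplus b^j_t$ shows that $g^*=1$.

All $k$ models generate the same observable process, so $\psi$ has the same law in each of them. Fix $\psi$, and let $I_j$ be the conditional mutual information $I(b^j;\psi(b,y)\mid y)$ for uniform $(b,y)$. The bits $b^j$ are independent, so $\sum_jI_j\le\ln N'$.

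Under any policy, $y_t$ is independent of $b_t$. For $t\ge1$ it equals $b_{t-1}$ or its complement, so its law is at most twice the uniform law. The conditional mutual information at time $t$ is therefore at most $2I_j$. By Pinsker's inequality,
$$\Pr(a_t\ne b^j_t)\le\tfrac12+\sqrt{I_j}.$$
The left side is the expected reward at time $t+1$ in the $j$-th model. Averaging over $j$ and $\psi$, and applying Jensen's inequality, proves the claim. ∎
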